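\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{defn}{Definition}
\newcommand{\Zd}{\mathbb{Z}^d}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\hphi}{\widehat{\phi}}
\newcommand{\hs}{\widehat{s}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\step}[1]{\par\medskip\noindent{\sl #1$^0$.}\ }

\title{Denoising of Signals with Unknown Local Structure:\\
A Short Proof of the Oracle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal on $\Zd$ is observed in Gaussian noise, and some unknown
time-invariant filter recovers it at the parametric rate. Juditsky and
Nemirovski proved that a filter fitted by convex optimization is then nearly as
accurate. We give a short proof of their inequality, for the same estimator,
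under the same assumptions and with a smaller constant. The fitted filter is
removed at the outset by a deterministic comparison of two filter outputs, and
what remains is a bias and noise computation for one fixed filter. As a
by-product, we lower the power of the oracle's norm in the bound from four to
two when the oracle is accurate on a somewhat larger box.
\end{abstract}

\section{Introduction}

Let $(s_\tau)_{\tau\in\Zd}$ be a complex-valued signal, deterministic or
random. The task is to estimate $s_t$ at a given point $t$ from the data
\begin{equation}\label{model}
y_\tau=s_\tau+e_\tau,\qquad e_\tau=\sigma\epsilon_\tau .
\end{equation}
Here $\sigma>0$, and the $\epsilon_\tau$ are independent of the signal and of
one another. Each is a \emph{standard} complex Gaussian variable: its real and
imaginary parts are independent $\mathcal N(0,1)$ variables.

Suppose that some filter $q$ of small $\ell_2$-norm, the ``oracle'', reproduces
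the signal near $t$. The main theorem of Juditsky and Nemirovski
\cite[Section 3.1]{JN}, which extends \cite{Nem,GN}, shows that one can do
nearly as well without knowing $q$. Their filter $\hphi$ minimizes the largest
Fourier coefficient of the residual, subject to an $\ell_1$ bound on the
Fourier transform of the filter. This estimator was studied further in
\cite{HJNO,OH}, and least-squares variants in \cite{OHJN,Ost}.

The difficulty is that $\hphi$ depends on the noise. The proof in \cite{JN}
splits the error into a signal part $(1-\hphi)s$ and a noise part $\hphi e$
(products denote convolutions). The optimization problem controls neither part
directly. One therefore has to estimate the time-domain norms of $\hphi$, the
noise $\hphi e$, the Fourier transform of $(1-\hphi)e$, that of the
unobservable residual $(1-\hphi)s$, and the remainder $(1-q^2)(1-\hphi)s$. The
most recent proof known to us, \cite[Appendix B.1]{OH}, follows \cite{HJNO}
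and uses the same splitting. This suggests a question:

\medskip
{\sl (?) Can the oracle inequality be proved without studying how the fitted
filter acts on the signal or on the noise?}
\medskip

It can. We keep the data $y$ intact and apply to them the identity
\begin{equation}\label{identity}
\hphi-r=\hphi\,(1-r)-r\,(1-\hphi),
\end{equation}
where $r$ is any feasible filter. Each term on the right is then a feasible
filter applied to an observed residual. The constraint bounds the filter and
the objective bounds the residual, so all five estimates listed above become
unnecessary.

Comparing two linear estimators through their composition is a known device.
It underlies the selection rules of Goldenshluger and Lepski \cite{GL1,GL2};
see especially the noise-free argument in \cite[Section 2.2]{GL2}.
Commutativity of filters is also used in \cite{JN}, where it is applied to the
signal. The choice $r=q^2$, its elementary properties and the bound on Gaussian
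maxima come from \cite{JN} and its predecessors, and are proved again below.
Our contribution is to observe that (\ref{identity}), applied to the noisy data,
replaces the whole analysis of the fitted filter.

Section \ref{sec:problem} fixes the notation and the assumptions. Section
\ref{sec:main} states the oracle inequalities for filtering and prediction and
the by-product mentioned in the abstract. The proofs are in the appendix; that
of the main theorem is complete in Sections \ref{sec:prelim} and
\ref{sec:proof}.

\section{Problem statement}\label{sec:problem}

We keep the notation of \cite{JN}.

\medskip\noindent{\sl Fields over $\Zd$.}
Put $|\tau|=\max_j|\tau_j|$ and $O_T=\{\tau\in\Zd:|\tau|\le T\}$. For a field
$x:\Zd\to\bC$, let $|x|_p$ be its $\ell_p$-norm and $|x|_{T,p}$ the
$\ell_p$-norm of its restriction to $O_T$. A \emph{filter} is a finitely
supported field, and $C_T(\Zd)$ consists of the filters supported in $O_T$. A
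filter $\phi$ is also viewed as the Laurent polynomial
$\phi(z)=\sum_\tau\phi_\tau z^\tau$, where
$z^\tau=z_1^{\tau_1}\cdots z_d^{\tau_d}$. With the shifts
$(\Delta^\tau x)_u=x_{u-\tau}$, it acts on fields by
\[
(\phi(\Delta)x)_u=\sum_\tau\phi_\tau x_{u-\tau}.
\]
Composition of filters corresponds to multiplication of polynomials.

\medskip\noindent{\sl Fourier transform.}
Let $\Gamma_T=\{\zeta\in\bC:\zeta^{2T+1}=1\}$, and set
\[
(F_Tx)(\mu)=(2T+1)^{-d/2}\sum_{\tau\in O_T}x_\tau\mu^\tau
\quad(\mu\in\Gamma_T^d),\qquad |x|^*_{T,p}=|F_Tx|_p .
\]
The map $F_T$ is unitary on $C_T(\Zd)$. Finally, for a random variable $\xi$ we
write $\|\xi\|=(E|\xi|^2)^{1/2}$.

\subsection{Nice signals}

\begin{defn}[\cite{JN}]
Let $\theta\ge0$, $\rho\ge1$, $L\in\{0,1,\dots,\infty\}$ and $t\in\Zd$, and
let $T,\kappa\ge0$ be integers.

(1) The signal is \emph{$T$-well-filtered} at $t$, written
$s\in\mathbf S^t_L(\theta,\rho,T)$, if some deterministic $q\in C_T(\Zd)$
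satisfies
\begin{equation}\label{oracle}
|q|_2\le\frac{\rho}{(2T+1)^{d/2}},\qquad
\|s_\tau-(q(\Delta)s)_\tau\|\le\frac{\theta}{(2T+1)^{d/2}}
\quad\text{for }|\tau-t|\le L .
\end{equation}
It is \emph{well-filtered} if this holds for every $T\le L$.

(2) The signal is \emph{$T$-well-predicted} with horizon $\kappa$, written
$s\in\mathbf Q^t_{\kappa,L}(\theta,\rho,T)$, if moreover $q$ can be chosen with
support in $\{\kappa,\dots,T\}^d$. It is \emph{well-predicted} from $T_0$ on if
this holds whenever $T_0\le T\le L$.
\end{defn}

\section{Main result}\label{sec:main}

\subsection{Adaptive filtering}

The estimator is that of \cite{JN}.

\medskip\noindent\textbf{Algorithm A} with setup $(\rho,T)$:
{\sl if $T=0$, return $\hs_t=y_t$. Otherwise return
$\hs_t=(\hphi(\Delta)y)_t$, where $\hphi$ is any (measurably chosen) minimizer
of
\begin{equation}\label{objective}
J(\phi)=|\Delta^{-t}(1-\phi(\Delta))y|^*_{2T,\infty}
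\end{equation}
over the set}
\begin{equation}\label{feasible}
\Phi=\{\phi\in C_{2T}(\Zd):|\phi|^*_{2T,1}\le B\},\qquad
B=2^{d/2}\rho^2(2T+1)^{-d/2}.
\end{equation}

\begin{thm}\label{thm:filter}
Let $s\in\mathbf S^t_L(\theta,\rho,T)$ with $L\ge3T$. Then Algorithm A with
setup $(\rho,T)$ satisfies
\begin{equation}\label{risk}
\|\hs_t-s_t\|\le
2^{d+3}\rho^3\,\frac{\theta+\sigma\rho\sqrt{\ln(2T+1)+1}}{(2T+1)^{d/2}} .
\end{equation}
For a well-filtered signal this applies to every $T\le\lfloor L/3\rfloor$. If
$s$ is deterministic, then for every realization of the noise
\begin{equation}\label{pathwise}
|\hs_t-s_t|\le
2^{d+3}\rho^3\,\frac{\theta+\sigma\rho\,\Theta^t_T}{(2T+1)^{d/2}},
\qquad
\Theta^t_T=\sigma^{-1}\max_{|\tau|\le2T}|\Delta^{\tau-t}e|^*_{2T,\infty}.
\end{equation}
\end{thm}

\noindent{\sl Comments.}
In \cite{JN} both bounds carry the constant
$c(d)=3(2^d+2^{3d-1})\ge9\cdot2^d$ in place of $2^{d+3}$. Thus Theorem
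\ref{thm:filter} contains the original statement.

For $d=1$, the lower bound recalled in \cite[Section 3.1]{JN} has order
$\sigma\rho^2\sqrt{\ln T/T}$, and it was left open there whether the additional
factor $\rho^2$ in (\ref{risk}) can be removed. In the original proof this
factor arises both from $q^2$ and from the action of $\hphi$ on the noise. In
ours it arises only from the comparison filter $q^2$, which we are free to
replace. Doing so gives the following complement, on which the proof of Theorem
\ref{thm:filter} does not depend.

\begin{prop}\label{prop:rho}
Let $s\in\mathbf S^t_L(\theta,\rho,T)$ with $T\ge1$ and $L\ge7T$. Then
Algorithm A with setup $(2^{(d+1)/2}\rho,\,2T)$ satisfies
\[
\|\hs_t-s_t\|\le
C(d)\,\rho^2\,\frac{\theta+\sigma\sqrt{\ln(2T+1)+1}}{(2T+1)^{d/2}},
\]
where $C(d)$ depends only on $d$.
\end{prop}

The noise term now has the order of the lower bound. The cost is a larger box
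and a different setup, and we make no claim of optimality for the term in
$\theta$.

\subsection{Adaptive prediction}

\noindent\textbf{Algorithm B} with setup $(\rho,\kappa,T)$:
{\sl return $\hs_t=(\hphi(\Delta)y)_t$, where $\hphi$ minimizes
{\rm(\ref{objective})} over those filters in $\Phi$ that are supported in
$\{\kappa,\dots,2T\}^d$.}

\begin{thm}\label{thm:predict}
Let $s\in\mathbf Q^t_{\kappa,L}(\theta,\rho,T)$ with $L\ge3T$. Then Algorithm B
with setup $(\rho,\kappa,T)$ satisfies {\rm(\ref{risk})}, and also
{\rm(\ref{pathwise})} if $s$ is deterministic. For a well-predicted signal this
applies whenever $T_0\le T\le\lfloor L/3\rfloor$.
\end{thm}

This is the theorem of \cite[Section 3.2]{JN}. As written, the objective uses
the residual on a box centered at $t$, so the fit involves future observations.
To use only the past, set the residual to zero outside
$\{\tau:\kappa\le t_j-\tau_j\le2T,\ j=1,\dots,d\}$ before taking its Fourier
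transform. The theorem holds for this version too, with the same truncated
seminorm in the definition of $\Theta^t_T$.

\section{Appendix}

\subsection{Preliminaries}\label{sec:prelim}

{\sl Norm relations.}
For $\phi\in C_{2T}(\Zd)$ and any field $x$, orthogonality of characters gives
$\sum_\tau\phi_\tau x_{-\tau}=\sum_\mu(F_{2T}\phi)(\mu)(F_{2T}x)(\mu)$. From
this and from the unitarity of $F_{2T}$,
\begin{equation}\label{dual}
|(\phi(\Delta)x)_0|\le|\phi|^*_{2T,1}\,|x|^*_{2T,\infty},
\qquad |x|^*_{2T,\infty}\le|x|_{2T,2}.
\end{equation}

\noindent{\sl Gaussian maxima.}
A standard complex Gaussian variable $\xi$ has $P\{|\xi|^2>u\}=e^{-u/2}$. For
$M$ such variables, independent or not, the union bound gives
\begin{equation}\label{gauss}
E\max_{j\le M}|\xi_j|^2\le\int_0^\infty\min\{1,Me^{-u/2}\}\,du=2\ln M+2 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:filter}}\label{sec:proof}

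By translation we may take $t=0$. Write $n=(2T+1)^d$, $N=(4T+1)^d\le2^dn$ and
$\Theta=\Theta^0_T$. If $T=0$, the error is $|e_0|=\sigma\Theta$ with
$\|\Theta\|=\sqrt2$, and both bounds hold. Let $T\ge1$.

\step{1}{\sl Removing the fitted filter.}
Let $r\in\Phi$. Apply the identity $\hphi-r=\hphi(1-r)-r(1-\hphi)$ to $y$ and
evaluate at $0$. By (\ref{dual}) and the optimality of $\hphi$,
\[
|\hs_0-(r(\Delta)y)_0|\le BJ(r)+BJ(\hphi)\le2BJ(r).
\]
With $g=(1-r(\Delta))s$, it follows that
\begin{equation}\label{compare}
|\hs_0-s_0|\le|g_0|+|(r(\Delta)e)_0|+2BJ(r).
\end{equation}
The filter $\hphi$ plays no further part.

\step{2}{\sl Choosing $r$.}
Take $r=q^2\in C_{2T}(\Zd)$, with $q$ as in (\ref{oracle}). Then $r\in\Phi$,
since by Parseval's equality
\[
|r|^*_{2T,1}=N^{-1/2}\sum_{\mu\in\Gamma_{2T}^d}|q(\mu)|^2=N^{1/2}|q|_2^2\le B.
\]
Also $|q|_1\le n^{1/2}|q|_2\le\rho$, so $|r|_1\le\rho^2$. By (\ref{dual}) and
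the expansion $r(\Delta)e=\sum_\tau r_\tau\Delta^\tau e$,
\[
|(r(\Delta)e)_0|\le B\sigma\Theta,\qquad
J(r)\le|g|_{2T,2}+(1+\rho^2)\sigma\Theta .
\]
As $3+2\rho^2\le5\rho^2$, inequality (\ref{compare}) yields
\begin{equation}\label{master}
|\hs_0-s_0|\le\beta+5\cdot2^{d/2}\rho^4n^{-1/2}\sigma\Theta,
\qquad\beta=|g_0|+2B|g|_{2T,2}.
\end{equation}

\step{3}{\sl Bounding $\beta$ and $\Theta$.}
We have $g=(1+q(\Delta))(1-q(\Delta))s$, where $1+q\in C_T(\Zd)$ and
$|1+q|_1\le2\rho$. Since $L\ge3T$, (\ref{oracle}) gives
$\|g_\tau\|\le2\rho\theta n^{-1/2}$ for $|\tau|\le2T$. Using
$BN^{1/2}\le2^d\rho^2$, we get
\[
\|\beta\|\le(1+2BN^{1/2})\,2\rho\theta n^{-1/2}\le2^{d+3}\rho^3\theta n^{-1/2}.
\]
For deterministic $s$ we have $\beta=\|\beta\|$, so (\ref{master}) implies
(\ref{pathwise}).

Finally, $\Theta$ is the largest modulus of $N^2$ standard complex Gaussian
variables. By (\ref{gauss}),
\[
\|\Theta\|^2\le4d\ln(4T+1)+2\le5d\,(\ln(2T+1)+1).
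\]
Since $2d\le2^d$, we have $5\cdot2^{d/2}\sqrt{5d}\le2^{d+3}$. Taking
$\|\cdot\|$ in (\ref{master}) therefore gives (\ref{risk}). \qed

\subsection{Proof of Theorem \ref{thm:predict}}

If $q$ is supported in $\{\kappa,\dots,T\}^d$, then $q^2$ is supported in
$\{\kappa,\dots,2T\}^d$. Hence steps $1^0$--$3^0$ apply unchanged, including
when $T=0$. They also apply to the truncated seminorm. Indeed, (\ref{dual})
remains valid for the admissible filters, which read only the retained entries,
and the Fourier coefficients of the truncated field $\Delta^\tau\epsilon$ are
standard Gaussian variables multiplied by a constant not exceeding one. \qed

\subsection{Proof of Proposition \ref{prop:rho}}

Again let $t=0$ and $n=(2T+1)^d$, and let $q$ satisfy (\ref{oracle}). Below, $C$
denotes constants depending only on $d$, and $z$ ranges over the torus
$|z_1|=\dots=|z_d|=1$. For the present setup, (\ref{compare}) holds with
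$J(r)=|(1-r(\Delta))y|^*_{4T,\infty}$ for every $r\in C_{4T}(\Zd)$ such that
\[
|r|^*_{4T,1}\le B=2^{3d/2+1}\rho^2(4T+1)^{-d/2}.
\]
We shall modify $q^2$ so that it becomes bounded on the torus. The polynomial
$p$ used for this is built from a projector as in Ostrovskii's construction for
shift-invariant subspaces \cite[Proposition 2.1]{Ost}; here the projector is
obtained from $q$.

\step{1}
Let $Q:\bC^{O_{2T}}\to\bC^{O_T}$ map $x$ to the restriction of $q(\Delta)x$ to
$O_T$. Then $\Tr QQ^*=n|q|_2^2\le\rho^2$. Let $K$ be the orthogonal projector
onto the span of the eigenvectors of $QQ^*$ with eigenvalues at most $1$. Then
$KQ$ has operator norm at most $1$, and $\Tr(I-K)\le\rho^2$. Put
\[
v(z)=n^{-1/2}(z^{-\tau})_{\tau\in O_T},\qquad
w(z)=n^{-1/2}(z^{-\tau})_{\tau\in O_{2T}},\qquad
p(z)=v(z)^*Kv(z).
\]
Thus $p\in C_{2T}(\Zd)$, with constant coefficient $p_0=\Tr K/n$. Since
$Qw(z)=q(z)v(z)$, we have $p(z)|q(z)|^2=|KQw(z)|_2^2\le|w(z)|_2^2$. Hence
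\begin{equation}\label{cutoff}
0\le p(z)\le1,\qquad p(z)|q(z)|^2\le2^d,\qquad 1-p_0\le\rho^2/n .
\end{equation}

\step{2}
Take $r=1-p+pq^2\in C_{4T}(\Zd)$. Then $|r(z)|\le1-p(z)+|q(z)|^2$. The average
of the right-hand side over $\Gamma_{4T}^d$ is $1-p_0+|q|_2^2\le2\rho^2/n$. As
$(8T+1)(4T+1)\le8(2T+1)^2$, we obtain
\[
|r|^*_{4T,1}\le2(8T+1)^{d/2}\rho^2/n\le B .
\]
So $r$ is feasible, and
$\|(r(\Delta)e)_0\|=\sqrt2\,\sigma|r|_2\le\sqrt2\,\sigma B$.

\step{3}
Let $h=(1-q(\Delta))s$ and $a=p(1+q)\in C_{3T}(\Zd)$, so that $g=a(\Delta)h$.
By (\ref{oracle}), $\|\,|h|_{7T,2}\|\le7^{d/2}\theta$. By (\ref{cutoff}),
$|a(z)|$ and $|1-r(z)|$ are at most $1+2^d$. By Parseval's equality, so are the
operator norms of $a(\Delta)$ and $1-r(\Delta)$ on $\ell_2(\Zd)$. It follows
that $|g|_{4T,2}\le C|h|_{7T,2}$, and that each entry of
$F_{4T}(1-r(\Delta))e$ is a linear form in $e$ whose coefficients have
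$\ell_2$-norm at most $C$. Therefore (\ref{dual}) and (\ref{gauss}) give
\[
\|J(r)\|\le C\bigl(\theta+\sigma\sqrt{\ln(2T+1)+1}\bigr).
\]
Next, $a-1=pq-(1-p)$, and $(1-p)^2\le1-p$ on the torus. Parseval's equality and
(\ref{cutoff}) give $|a-1|_2\le|q|_2+(1-p_0)^{1/2}\le2\rho n^{-1/2}$, whence
\[
\|g_0\|\le\|h_0\|+|a-1|_2\,\|\,|h|_{3T,2}\|\le C\rho\theta n^{-1/2}.
\]
Substituting these bounds into (\ref{compare}) and using
$B\le C\rho^2n^{-1/2}$ completes the proof. \qed

\end{document}
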